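# The Minimax Tradeoff between Rounds and Bits in Distributed Low-rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed estimators of a low-rank matrix save communication by exchanging thin factors, but they need several rounds of interaction to find those factors. We determine what each round is worth. Suppose that $N$ machines observe a $d\times d$ matrix of rank $r$ in Gaussian noise, and that each sends $b\le rd$ bits over $R$ rounds. For every fixed $R$ and sufficiently large $N$, the minimax squared error is of order

$$\frac{r^2d^2}{Nb}\Big(\frac dr\Big)^{1/R}.$$

The lower bound covers arbitrary encodings, even when every machine speaks in every round. We also obtain the rates for larger $b$, for local differential privacy, and for nuclear-norm balls.

## 1 Introduction

We study the estimation of a matrix $\Theta\in\mathbb R^{d\times d}$ of rank at most $r$ from observations

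$$Y_i=\Theta+W_i,\qquad i=1,\dots,N,\tag{1}$$

where the entries of the $W_i$ are independent standard Gaussians. Machine $i$ holds $Y_i$ and may release only $b$ bits about it, or only a locally private view of it. This is the Gaussian model for aggregating noisy gradients or moment matrices whose mean has low rank. Without constraints, the optimal squared error is of order $rd/N$.

A machine can spread its bits over all $d^2$ entries. This takes one round, but most bits describe noise. Alternatively, the machines can run a power method and describe only $O(rd)$ numbers at a time. Each step then waits for the previous one, and such waits are often the main cost of a distributed computation. This leads to two questions.

*(1) What is the smallest error achievable with $b$ bits per machine and $R$ rounds?*

*(2) Does some constant number of rounds give the full benefit of interaction?*

We answer the first up to constant factors for every fixed $R$. The answer to the second is no.

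### Our contributions.

Define

$$\rho=\max\Big\{1,\frac{d^2}{\max\{b,rd\}}\Big\},\qquad 
\psi_r=\frac{rd}{N}\,\max\Big\{1,\frac{rd}{b}\Big\}\,\rho^{1/R}.\tag{2}$$

We give an $R$-round protocol with error $O(\min\{R,1+\log\rho\}\,\psi_r)$ for matrices of operator norm at most one.

We prove that every $R$-round protocol has error $\Omega(\psi_r)$, provided $\psi_r$ is a logarithmic factor below the trivial error $r$. The constant is universal.

Both results hold under $\varepsilon$-local differential privacy with $b$ replaced by $\varepsilon^2$. A basic estimation problem therefore has an infinite hierarchy of polynomial separations between $R$ and $R+1$ rounds, under either constraint.

Finally, we determine the rate over nuclear-norm balls, where $R$ also changes the exponent of $N$.

### Related work.

**Estimation under information constraints.** Communication lower bounds for Gaussian means were developed by Zhang et al. [2013] and Braverman et al. [2016]. Their private counterparts are due to Duchi et al. [2018] and Duchi and Rogers [2019]. Barnes et al. [2020a,b] bound the trace of the Fisher information of a message, a tool that we also use. Dudeja and Hsu [2024] treat rank-one tensors; at order two, their bound corresponds to the scale $d^2/(Nb)$. None of these bounds becomes stronger when rounds are limited.

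**The value of interaction.** Acharya et al. [2022] separate noninteractive from interactive protocols for sparse mean estimation. Round hierarchies are known for pointer chasing, both in communication complexity [Nisan and Wigderson, 1993] and in local privacy [Joseph et al., 2020]. We know of no earlier minimax rate for (1) as a function of the number of rounds.

**Adaptive queries to a matrix.** The closest lower bounds concern restricted queries. Simchowitz et al. [2018] show that information about a planted subspace grows at most geometrically under matrix-vector products. Kacham and Woodruff [2023] extend this approach to linear measurements. They show that, at a suitable noise level, $d^{2-\Omega(1)}$ measurements per round require $\Omega(\log d/\log\log d)$ rounds. The idea of geometric growth is theirs. Our proof handles nonlinear and private messages, and it finds the growth factor as a function of rank, budget and signal strength.

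**Distributed and noisy power methods.** Garber et al. [2017] and Alimisis et al. [2021] give communication-efficient algorithms for PCA. Our protocol builds on noisy subspace iteration [Hardt and Price, 2014; Balcan et al., 2016] and sign measurements [Plan and Vershynin, 2013]. It uses a separate sketch for the core matrix, as in Tropp et al. [2019].

## 2 Preliminary

### 2.1 Computational Model

The machines share a blackboard and public randomness. In round $j$ they simultaneously post messages $m_{i,j}$ from finite alphabets. The law of $m_{i,j}$ may depend on $Y_i$ and on the transcript $\Pi_{j-1}$ of the earlier rounds. After round $R$, a server computes an estimate $\widehat\Theta$ from the blackboard.

Fix the public randomness. Let $q_{i,j}(\pi\mid y)$ be the product of the conditional probabilities of machine $i$'s first $j$ messages in the transcript $\pi$, when it holds $y$.

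**Definition 1.** A protocol is *$b$-bit*, for an integer $b\ge1$, if the length of each message is determined by the preceding transcript and each machine sends at most $b$ bits in total. Empty messages are allowed.

**Definition 2.** A protocol is *$\varepsilon$-private*, for $0<\varepsilon\le1$, if $q_{i,j}(\pi\mid y)\le e^\varepsilon q_{i,j}(\pi\mid y')$ for all $i,j,\pi,y,y'$. For such protocols we set $b=\varepsilon^2$.

Every result below applies to both classes. We write

$$\mathfrak M_R(\mathcal K)=\inf\ \sup_{\Theta\in\mathcal K}\mathbb E\|\widehat\Theta-\Theta\|_F^2,$$

where the infimum is over $R$-round protocols in the class.

### 2.2 Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We assume $d\ge2$ and $1\le r\le d$, and put

$$\ell=\lceil\log 2d\rceil,\qquad \mathcal L_r(t)=\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|\le t\}.$$

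The letters $c,C$ denote positive universal constants unless stated otherwise.

## 3 Methodology

We first describe how a group of $m$ machines reports a common mean.

> **Algorithm 1: Compressed average**
>
> 1. Each machine holds $y\sim\mathcal N(\mu,I_n)$ and has its own public standard Gaussian vectors $g_1,\dots,g_b$.
> 2. It sends $z_k=\operatorname{sign}\langle y,g_k\rangle$ for $k\le b$.
> 3. The server averages $\sqrt{\pi n/2}\,z_kg_k$ over all bits and machines.
>
> In the private version, each machine sends one sign, flipped with probability $1/(1+e^\varepsilon)$. The server divides the average by $\tanh(\varepsilon/2)$.

The output has mean $f_n(\mu)=\sqrt n\,\mathbb E[y/\|y\|]$, which is a scalar multiple of $\mu$. Its noise level is $s_n$, where

$$s_n^2=C_0\max\{1,n/b\}/m$$

and $C_0$ is the constant in Lemma 1.

A one-round baseline applies Algorithm 1 to the whole matrix and truncates the SVD. It pays for compressing $d^2$ coordinates. Our protocol instead finds the row and column spaces from thin products. It uses the baseline only inside those spaces, where little of the baseline's noise survives.

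> **Algorithm 2: Compressed subspace iteration**
>
> 1. Set $p=\max\{\omega r,\lceil b/d\rceil\}$ with $\omega=20$. Form $2R+1$ disjoint groups of $m=\lfloor N/(2R+1)\rfloor$ machines.
> 2. Run two chains in parallel. Each starts from an orthonormal basis $K_0$ for the columns of a Gaussian $d\times p$ matrix.
> 3. In round $j$ of a chain, a fresh group applies Algorithm 1 to $Y_iK_{j-1}$ or $Y_i^\top K_{j-1}$, alternating between the two. Add $s_{dp}$ times a public standard Gaussian matrix to the result, obtaining $H_j$. Let $K_j$ be an orthonormal basis for its columns.
> 4. Arrange that one chain ends with $Y_i$ and the other with $Y_i^\top$. Let $P$ and $P'$ project onto their respective final spans. If $20p>d$, skip the chains and take $P=P'=I$.
> 5. In round one, the remaining group applies Algorithm 1 to $Y_i$, giving $\overline Y$.
> 6. Let $M_r$ be the rank-$r$ truncated SVD of $P\overline YP'$. Output a minimizer of $\|f_{d^2}(A)-M_r\|_F$ over $\|A\|_F\le\sqrt r$.

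The final minimization only rescales $M_r$.

**Communication Cost of Algorithm 2.** Each machine speaks once, sending $b$ bits or one private bit. Every basis is a function of the earlier transcript and the public randomness, so the protocol has $R$ rounds.

## 4 Theoretical Analysis

We first treat matrices of bounded rank and then nuclear-norm balls. The proofs of the theorems are in the appendix.

**Theorem 1. (The error of compressed subspace iteration).** For all $N,R\ge1$,

$$\mathfrak M_R(\mathcal L_r(1))\le C\min\{R,\,1+\log\rho\}\,\psi_r .$$

No eigengap is needed. A random starting basis has squared overlap of order $1/\rho$ with a singular vector. Each round multiplies this overlap by the signal-to-noise ratio of one compressed product. The vector is therefore found once that ratio exceeds $\rho^{1/R}$.

**Theorem 2. (A lower bound for all protocols).** For all $N,R\ge1$ and $0<t\le1$,

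$$\mathfrak M_R(\mathcal L_r(t))\ge c\min\{\psi_r,\ rt^2,\ r/\ell\}.$$

In particular, $\mathfrak M_R(\mathcal L_r(1))\asymp\psi_r$ for every fixed $R$ whenever $\psi_r\le r/\ell$.

The proof takes $\Theta$ proportional to $UV^\top$ with Gaussian factors. A message is informative about $U$ only to the extent that its score aligns with $V$. Integration by parts bounds this alignment by the information already available about $V$.

There are two obstacles to making this a recursion. First, the score depends on the unknown $\Theta$. We split the noise in half, which makes the score a function of a noisy observation. Second, a protocol can accumulate information much faster by concentrating on one direction, although this does little to recover a matrix of high rank. We sample the directions that the protocol uses and remove them from the accounting. This costs only a small fraction of the rank and gives the correct growth factor.

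**Corollary 1. (No constant number of rounds suffices).** Let $r=1$, $b\le d$ and $Nb\ge d^3\ell$. For every fixed $R$,

$$\mathfrak M_R(\mathcal L_1(1))\asymp \frac{d^{2+1/R}}{Nb}.$$

To come within a polylogarithmic factor of the error with unlimited rounds, an order of $\log d/\log\log d$ rounds is necessary and sufficient.

Indeed, Theorems 1 and 2 place the ratio of the two errors between $cd^{1/R}/\ell$ and $C\ell d^{1/R}$.

| Rounds | $b\le rd$, or private with $b=\varepsilon^2$ | $rd\le b\le d^2$ |
|---|---|---|
| $1$ | $rd^3/(Nb)$ | $rd^3/(Nb)$ |
| $2$ | $r^{3/2}d^{5/2}/(Nb)$ | $rd^2/(N\sqrt b)$ |
| fixed $R$ | $r^{2-1/R}d^{2+1/R}/(Nb)$ | $(rd/N)(d^2/b)^{1/R}$ |
| unlimited | $r^2d^2/(Nb)$ | $rd/N$ |

*Table 1: Minimax errors when $\psi_r\le r/\ell$. The last row holds up to a factor $1+\log\rho$, and the others up to constants.*

### 4.1 Nuclear-norm Balls

**Theorem 3. (The minimax error over nuclear-norm balls).** Let $0<\eta\le\ell^{-1/2}$. Up to factors depending only on $R$,

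$$\mathfrak M_R(\{\|\Theta\|_*\le\eta\})\asymp\max_{1\le r\le d}\min\{\eta^2/r,\ \psi_r\}.$$

For example, if $b\le d$ and $d^{2+1/R}\le\eta^2Nb\le d^5$, the error is of order

$$\eta^2\left(\frac{d^{2+1/R}}{\eta^2Nb}\right)^{R/(3R-1)}.$$

## 5 Conclusion

We determined the minimax error of distributed low-rank matrix estimation for every fixed number of rounds, under both communication and local privacy constraints. At low rank and small budget, each further round gains a polynomial factor in the dimension. Two gaps remain. When $R$ grows, Theorems 1 and 2 differ by a factor $\min\{R,1+\log\rho\}$. We also do not treat signals whose operator norm is much larger than the noise level of one entry.

## A Analysis of Compressed Subspace Iteration

Call $\Xi$ *$s$-subgaussian* if $\mathbb Ee^{\langle A,\Xi\rangle}\le e^{s^2\|A\|_F^2/2}$ for every $A$. We use three facts.

**(F1)** The operator norm of an $s$-subgaussian $k\times q$ matrix has $L^a$ norm at most $C_as(\sqrt k+\sqrt q)$. This is the standard net argument [Vershynin, 2018, Section 4.4].

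**(F2)** If $G$ is a standard Gaussian $k\times q$ matrix and $k\le(q+1)/2$, then

$$\Pr\{\sigma_{\min}(G)\le z\sqrt q\}\le(2ez)^{q-k+1}.$$

For $k\ge2$ this follows from Halko et al. [2011, Proposition A.3]. For $k=1$ it follows from (3) below.

**(F3)** If also $q\ge20k$ and $A$ is fixed, then $1/\sigma_{\min}(A+sG)$ has $L^a$ norm at most $C/(s\sqrt q)$ for $a\le q/2$. To see this, restrict to a $(q-k)$-dimensional subspace of $\ker A$ and apply (F2).

### A.1 One compressed average

**Lemma 1.** Let $n\ge2$ and $\|\mu\|,\|\mu'\|\le\sqrt n$. For a universal $C_0$, Algorithm 1 returns $f_n(\mu)$ plus $s_n$-subgaussian noise. Moreover, $f_n(\mu)=h\mu$ for a scalar $h\in[c,C]$, and

$$\|f_n(\mu)-f_n(\mu')\|\ge c\|\mu-\mu'\|.$$

*Proof.* Bounding the Gaussian density by its maximum gives

$$\Pr\{\|y\|\le z\sqrt n\}\le(\sqrt e\,z)^n.\tag{3}$$

Given $y$, the vectors $z_kg_k$ are independent with mean $\sqrt{2/\pi}\,y/\|y\|$, and $|\langle v,z_kg_k\rangle|=|\langle v,g_k\rangle|$ for every $v$. One machine's contribution is therefore $\sqrt n\,y/\|y\|$ plus conditionally $C\sqrt{n/b}$-subgaussian noise. This also holds in the private version, because $\tanh(\varepsilon/2)\ge c\varepsilon$.

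The map $y\mapsto\sqrt n\,y/\max\{\|y\|,\sqrt n/10\}$ is $10$-Lipschitz. It differs from $\sqrt n\,y/\|y\|$ by at most $\sqrt n$, and by (3) only with probability at most $e^{-n}$. Gaussian concentration shows that $\sqrt n\,y/\|y\|-f_n(\mu)$ is $C$-subgaussian. Averaging over machines proves the first claim.

The Jacobian of $f_n$ is symmetric. Its quadratic form at a unit vector $v$ is

$$\sqrt n\,\mathbb E\big[\|y_\perp\|^2/\|y\|^3\big],$$

where $y_\perp$ is the part of $y$ orthogonal to $v$. By (3), this is at most $C$. By Markov's inequality and (3), with probability at least $1/2$ we have both $\|y\|^2\le8n$ and $\|y_\perp\|\ge\sqrt{n-1}/10$. The form is thus at least $c$. The remaining claims follow by integration along segments and rotational symmetry. ∎

### A.2 Accuracy of the subspaces

Assume $20p\le d$. Put $s=s_{dp}$ and $\tau=s\sqrt d$. Then

$$\tau^2\asymp\frac dm\max\{1,rd/b\},\qquad d/p\asymp\rho.\tag{4}$$

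**Lemma 2.** For $\Theta\in\mathcal L_r(1)$,

$$\mathbb E\|(I-P)\Theta\|_F^2+\mathbb E\|\Theta(I-P')\|_F^2\le Cr\tau^2\rho^{1/R}.$$

*Proof.* Assume $\Theta\ne0$, and let $\Theta=U\Sigma V^\top$ be its compact SVD. Put $A_j=U^\top K_jK_j^\top U$ when $K_j$ is a basis on the left side. Use $V$ in place of $U$ on the right side.

Consider a step from right to left; the other case is symmetric. By Lemma 1, $H_j=h\Theta K_{j-1}+\Xi_j$. Given the past, $\Xi_j$ is $\sqrt2s$-subgaussian and contains an independent summand $sG$. Set

$$B=U^\top H_j,\qquad T=\|(I-UU^\top)H_j\|\le\|\Xi_j\|.$$

Since $H_j^\top H_j\preceq B^\top B+T^2I$,

$$A_j=B(H_j^\top H_j)^{-1}B^\top\succeq BB^\top(BB^\top+T^2I)^{-1}.$$

Also $h\Sigma V^\top K_{j-1}=B-U^\top\Xi_j$, so

$$h^2\Sigma A_{j-1}\Sigma\preceq2\Big(1+\frac{\|U^\top\Xi_j\|^2}{\sigma_{\min}(B)^2}\Big)BB^\top .$$

Combining the two inequalities gives

$$A_j^{-1}\preceq I+\zeta_j\Sigma^{-1}A_{j-1}^{-1}\Sigma^{-1},\qquad
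\zeta_j=\frac{2T^2}{h^2}\Big(1+\frac{\|U^\top\Xi_j\|^2}{\sigma_{\min}(B)^2}\Big).\tag{5}$$

By (F1), (F3) and Hölder's inequality, $\mathbb E[\zeta_j\mid\text{past}]\le C'\tau^2$. For a Gaussian start $G$ on the right side, $\|A_0^{-1}\|\le\|G\|^2/\sigma_{\min}(V^\top G)^2$, and likewise on the left. Hence $\mathbb E\|A_0^{-1}\|\le C\rho$.

Fix a singular value $\sigma_i$ and put $x=C'\tau^2/\sigma_i^2$. The $i$th diagonal entry of (5) yields

$$\mathbb E(A_R^{-1})_{ii}-1\le x+\dots+x^{R-1}+C\rho x^R.\tag{6}$$

This singular value contributes $\sigma_i^2(1-(A_R)_{ii})$ to the squared error, and $I-A_R\preceq A_R^{-1}-I$.

If $x\le\rho^{-1/R}/2$, the right side of (6) is at most $Cx\rho^{1/R}$. The expected contribution is then at most $C\tau^2\rho^{1/R}$. Otherwise the contribution is at most $\sigma_i^2\le2C'\tau^2\rho^{1/R}$. Sum over $i$ and over both chains. ∎

*Proof of Theorem 1.* Using only $\min\{R,1+\lceil\log\rho\rceil\}$ rounds changes $\rho^{1/R}$ by a factor at most $e$. It therefore suffices to prove the bound $CR\psi_r$. If $N<2R+1$, the zero estimate achieves it.

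Otherwise, write $\overline Y=h\Theta+\Xi$, where $h\Theta=f_{d^2}(\Theta)$ and $\Xi$ is independent of $P,P'$. Both $M_r$ and $hP\Theta P'$ have rank at most $r$, so

$$\|M_r-hP\Theta P'\|_F^2\le8r\|P\Xi P'\|^2.\tag{7}$$

By (F1), the expectation of the right side is at most

$$Crs_{d^2}^2\operatorname{rank}P\le C\frac{rd}m\max\{1,rd/b\}.$$

The last inequality holds both when $\operatorname{rank}P=p\le d/20$ and when $\operatorname{rank}P=d<20p$.

In the second case $P\Theta P'=\Theta$. In the first we apply Lemma 2. Either way, $\mathbb E\|M_r-f_{d^2}(\Theta)\|_F^2\le CR\psi_r$. Since $\Theta$ is feasible in step 6, Lemma 1 gives

$$c\|\widehat\Theta-\Theta\|_F\le2\|M_r-f_{d^2}(\Theta)\|_F.\qquad∎$$

## B The Lower Bound

Replacing $r$ by $\lceil r/2\rceil$ changes the claimed bound by a constant, so assume $r\le(d+1)/2$. Let $U,V$ be independent standard Gaussian $d\times r$ matrices, and set

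$$\Theta=\theta UV^\top,\qquad\theta=\lambda/d,\qquad
\lambda^2=c_0\min\{\psi_r/r,\ t^2,\ 1/\ell\},$$

where $c_0\le1$ is a small constant. We bound the Bayes risk, so we may fix the public randomness. The growth factor per round will be governed by

$$\kappa=\theta^2N\min\{b/r,d\}=\frac{\lambda^2r}{\psi_r}\rho^{1/R}\le c_0\rho^{1/R}.\tag{8}$$

### B.1 Scores of the messages

Write $Y_i=X_i+W_i'$ and $X_i=\Theta+Z_i$, where $Z_i$ and $W_i'$ have independent $\mathcal N(0,1/2)$ entries. Define

$$p_{i,j}(\pi\mid x)=\mathbb E\,q_{i,j}(\pi\mid x+W_i'),\qquad
S_{i,j}=\nabla_x\log p_{i,j}(\Pi_j\mid X_i),$$

and put $\delta_{i,j}=S_{i,j}-S_{i,j-1}$, with $S_{i,0}=0$. For any transcript that can occur, $p_{i,j}$ is positive, smooth and bounded in $x$, with bounded gradient.

Let $\mathcal G_j=\sigma(U,V,X_1,\dots,X_N,\Pi_j)$. The probability of a transcript factorizes over machines, so the $W_i'$ are independent given $\mathcal G_j$. Differentiating the Gaussian density gives

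$$S_{i,j}=2\,\mathbb E[W_i'\mid\mathcal G_j].\tag{9}$$

The increment $\delta_{i,j}$ is a function of $(X_i,\Pi_{j-1},m_{i,j})$. Given $\mathcal G_{j-1}$, the increments of the different machines are independent and centered.

For a constant $C_1\ge1600$, put $L=C_1b\ell$. Call an increment *good* if $\|\delta\|_F^2\le L$ and $\|\delta\|^2\le C_1d$.

**Lemma 3.** If $C_1$ is large enough, then conditionally on $U,V$,

$$\sum_j\mathbb E\|\delta_{i,j}\|_F^2\le16b,\qquad
\mathbb E\big[\|\delta_{i,j}\|_F^2\mathbf 1\{\delta_{i,j}\text{ not good}\}\big]\le Cb/d.$$

*Proof.* A law with relative entropy $k$ with respect to $\mathcal N(0,I/2)$ has mean of squared norm at most $k$. The conditional law of $W_i'$ has density $q_{i,j}/p_{i,j}$ with respect to this Gaussian.

In the private case the density lies in $[e^{-\varepsilon},e^\varepsilon]$. Its relative entropy is at most $(e^\varepsilon-1)^2\le4b$. Hence $\|S_{i,j}\|_F^2\le16b$, and every increment is good.

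In the $b$-bit case, $\|S_{i,j}\|_F^2\le4\log(1/p_{i,j})$. Given $\mathcal G_0$,

$$\mathbb E[1/p_{i,j}]\le\sum_\pi\prod_{i'\ne i}p_{i',j}(\pi\mid X_{i'})\le2^b.$$

The last step follows by replacing machine $i$'s messages with uniform bits. Thus $\mathbb E\exp(\|S_{i,j}\|_F^2/4)\le2^b$. In particular, $\mathbb E\|S_{i,j}\|_F^2\le4b$ and $\mathbb E\|S_{i,j}\|_F^4\le Cb^2$.

By (9), Jensen's inequality and the Gaussian operator norm bound, $\mathbb E\exp(\|S_{i,j}\|^2/C)\le e^d$. For large $C_1$, an increment therefore fails to be good with probability at most $4d^{-4}$. Cauchy–Schwarz gives the second claim.

In both cases the first claim follows from orthogonality of martingale increments. ∎

### B.2 Removing frequently used directions

We construct subspaces $E,F\subseteq\mathbb R^d$, initially zero, by a form of length-squared sampling [Frieze et al., 2004]. They belong only to the analysis and do not affect the protocol.

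Put $M=r\ell$. For round $j$, start from the subspaces retained after round $j-1$, and do the following for $a=1,\dots,M$.

1. Draw a uniform index $i_a\in\{1,\dots,N\}$.
2. If $\delta_{i_a,j}$ is good, take its SVD $\sum_k\sigma_kx_ky_k^\top$ and independent uniform signs $\epsilon_k$. Set $u_a=\sum_k\epsilon_k\sigma_kx_k$ and $v_a=\sum_k\epsilon_k\sigma_ky_k$. Otherwise set $u_a=v_a=0$.
3. With probability $\|v_a\|^2/L$, adjoin $u_a$ to $E$ and $v_a$ to $F$.

Let $E_{j,a},F_{j,a}$ be the subspaces after step $a$. Draw $a_j$ uniformly from $\{0,\dots,M-1\}$, and retain $E_j=E_{j,a_j}$ and $F_j=F_{j,a_j}$.

Write $\mathcal A$ for all the independent indices, signs and uniform variables used here. Let $I_j$ be the set of all machine indices drawn in rounds up to $j$.

Let $Q_{j,a}$ project $\mathbb R^r$ onto the orthogonal complement of $U^\top E_{j,a}+V^\top F_{j,a}$. Set $Q_j=Q_{j,a_j}$ and $Q_0=I$. The $Q_j$ decrease with $j$. By Lemma 3, the total number $k$ of retained pairs satisfies

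$$\mathbb Ek\le16bM/L\le r/100.\tag{10}$$

Define

$$D_j^-=\sum_{i\notin I_j}S_{i,j-1}+2\sum_{i\in I_j}Z_i,\qquad
D_j=D_j^-+\sum_{i\notin I_j}\delta_{i,j},$$

with $D_0=0$. Our measures of information are

$$J_j=\theta^2\,\mathbb E\big[\|D_jVQ_j\|_F^2+\|D_j^\top UQ_j\|_F^2\big],$$

$$J_j^-=\theta^2\,\mathbb E\big[\|D_j^-VQ_{j-1}\|_F^2+\|(D_j^-)^\top UQ_{j-1}\|_F^2\big].$$

**Lemma 4.** Fix $j$ and $a$. Let $w_a$ be the projection of $v_a$ onto $F_{j,a-1}^\perp$, and let $\xi=\theta(D_j^-)^\top UQ_{j-1}$. Then

$$\mathbb E\|Q_{j,a-1}V^\top v_a\|^2\le32rb+\mathbb E\|\xi^\top w_a\|^2.$$

*Proof.* Condition on $\mathcal A$. Use as coordinates $U$, $V$, $(Z_i)_{i\notin I_j}$ and

$$\mathcal O=\big(\Pi_{j-1},(X_i,m_{i,j})_{i\in I_j}\big).$$

Their joint density is proportional to

$$e^{-(\|U\|_F^2+\|V\|_F^2)/2}
\prod_{i\notin I_j}e^{-\|Z_i\|_F^2}p_{i,j-1}(\Pi_{j-1}\mid\Theta+Z_i)
\prod_{i\in I_j}e^{-\|X_i-\Theta\|_F^2}p_{i,j}(\Pi_{j-1},m_{i,j}\mid X_i).\tag{11}$$

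Its logarithm has $V$-gradient $-V+\theta(D_j^-)^\top U$.

The subspaces $E_{j,a-1},F_{j,a-1}$ and the vectors $v_a,w_a$ are functions of $\mathcal O$. Write $Q=Q_{j,a-1}$. This projection depends on $V$ only through its component in $F_{j,a-1}$, and $QV^\top v_a=QV^\top w_a$.

Integrate by parts in the component of $V$ whose columns lie in $F_{j,a-1}^\perp$, using the field $w_aw_a^\top VQ$. Boundary terms vanish because of the Gaussian factor. The divergence is $\|w_a\|^2\operatorname{rank}Q$. Since $Q=QQ_{j-1}$, we obtain

$$\mathbb E\|QV^\top w_a\|^2
=\mathbb E\big[\|w_a\|^2\operatorname{rank}Q\big]
+\mathbb E\langle QV^\top w_a,\ \xi^\top w_a\rangle .$$

Now use $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ and $\mathbb E\|w_a\|^2\le16b$. ∎

### B.3 Growth of information in one round

**Lemma 5.** If $\rho>1$, then for a universal $C_2\ge1$,

$$J_j+\frac{rd}\rho\le C_2(1+\kappa)\Big(J_{j-1}+\frac{rd}\rho\Big).$$

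*Proof.* We first account for the newly sampled machines. We have

$$D_j^--D_{j-1}=\sum_{i\in I_j\setminus I_{j-1}}(2Z_i-S_{i,j-1}).$$

The index set has at most $M$ elements and is independent of the protocol. By (9) and Jensen's inequality,

$$\mathbb E\|(D_j^--D_{j-1})V\|_F^2\le8Md^2r.$$

The same holds on the other side. As $M\lambda^2\le r$,

$$J_j^-\le2J_{j-1}+32r^2.\tag{12}$$

Next condition on $\mathcal G_{j-1}$, $\mathcal A$ and $(m_{i,j})_{i\in I_j}$. This fixes $D_j^-$ and $Q_j$, while the increments with $i\notin I_j$ remain independent and centered. Using $Q_j\preceq Q_{j-1}$, we get

$$J_j\le J_j^-+\theta^2\sum_{i=1}^N\mathbb E\big[\|\delta_{i,j}VQ_j\|_F^2+\|\delta_{i,j}^\top UQ_j\|_F^2\big].\tag{13}$$

We bound the terms containing $V$; those containing $U$ are symmetric. By Lemma 3 and $\mathbb E\|V\|_F^2=dr$, increments that are not good contribute at most $CNrb$ to the sum.

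For the good increments, note that $i_a$ is independent of the protocol and of $Q_{j,a-1}$. Averaging $v_av_a^\top$ over its signs gives $\delta_{i_a,j}^\top\delta_{i_a,j}$ when that increment is good. Since $a_j$ is uniform, their contribution equals

$$\frac NM\sum_{a=1}^M\mathbb E\|Q_{j,a-1}V^\top v_a\|^2
\le32Nrb+\frac NM\sum_{a=1}^M\mathbb E\|\xi^\top w_a\|^2,\tag{14}$$

where the inequality is Lemma 4.

We estimate the last sum in two ways. Both use the fact that $\xi$ does not depend on the signs or acceptance variables of round $j$.

First, the accepted vectors $w_a$ are mutually orthogonal. Omitting zero vectors, Bessel's inequality gives

$$\sum_{a\text{ accepted}}\frac{\|\xi^\top w_a\|^2}{\|w_a\|^2}\le\|\xi\|_F^2.$$

Given $\xi,v_a,w_a$, the acceptance probability is $\|v_a\|^2/L\ge\|w_a\|^2/L$. Consequently,

$$\sum_a\mathbb E\|\xi^\top w_a\|^2\le L\,\mathbb E\|\xi\|_F^2.$$

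Second, averaging over the signs at step $a$ and using the operator norm bound on good increments gives

$$\mathbb E\|\xi^\top w_a\|^2\le C_1d\,\mathbb E\|\xi\|_F^2.$$

Since $L/M=C_1b/r$, the last term of (14) is at most $C_1N\min\{b/r,d\}\,\mathbb E\|\xi\|_F^2$. Also $\mathbb E\|\xi\|_F^2\le J_j^-$. Thus (13) becomes

$$J_j\le(1+C\kappa)J_j^-+C\theta^2Nrb.$$

Finally, $\theta^2Nrb=\kappa rd/\rho$ and $r^2\le rd/\rho$. Combining these with (12) proves the lemma. ∎

### B.4 From information to estimation error

*Proof of Theorem 2.* We first arrange that $J_R\le rd$.

If $\rho^{1/R}\ge2C_2$ and $c_0\le1/(2C_2)$, then (8) gives $C_2(1+\kappa)\le\rho^{1/R}$. Iterating Lemma 5 from $J_0=0$ yields $J_R\le rd$.

If $\rho^{1/R}<2C_2$, omit the sampling. That is, take $I_R=\emptyset$, $E_R=F_R=\{0\}$ and $Q_R=I$, so that $D_R=\sum_iS_{i,R}$. Lemma 3 gives $\mathbb E\|S_{i,R}V\|_F^2\le Cbd$, and (9) bounds the same quantity by $2d^2r$. By orthogonality of the increments,

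$$J_R\le C\theta^2N\min\{bd,d^2r\}=C\kappa rd\le rd$$

for small $c_0$. Inequality (10) holds trivially in this case.

The remaining step is a van Trees argument [Gill and Levit, 1995] in the directions that were not removed. Projection onto a Frobenius ball lets us assume $\|\widehat\Theta\|_F\le t\sqrt r$. Let $P_\perp$ project onto $E_R^\perp$, and define

$$\chi=\mathbf 1\{\sigma_{\min}(V)\ge\sqrt d/(8e)\},\qquad
\Phi=\chi P_\perp(\Theta-\widehat\Theta)V(V^\top V)^{-1}Q_R.$$

Use the density (11) with $j=R$, now including every machine's last message. Its logarithm has $U$-gradient $-U+\theta D_RV$.

Integrate by parts in $P_\perp U$. The quantities $\chi$, $V$, $Q_R$ and $\widehat\Theta$ are constant in this variable, and $\Theta V(V^\top V)^{-1}=\theta U$. Therefore

$$\mathbb E\langle\Phi,(U-\theta D_RV)Q_R\rangle
=\theta\,\mathbb E\big[\chi\,(d-\dim E_R)\operatorname{rank}Q_R\big].\tag{15}$$

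By (F2), $\chi=1$ with probability at least $3/4$. By (10), $k<r/4$ with probability at least $24/25$. On the latter event, $\dim E_R\le d/4$ and $\operatorname{rank}Q_R\ge r/2$. The right side of (15) is thus at least $\theta dr/4$.

By Cauchy–Schwarz, the left side is at most

$$\frac{8e}{\sqrt d}\big(\mathbb E\|\widehat\Theta-\Theta\|_F^2\big)^{1/2}\big(\sqrt{dr}+\sqrt{J_R}\big).$$

The Bayes risk is therefore at least $c_1\theta^2d^2r=c_1\lambda^2r$, where $c_1$ does not depend on $c_0$.

It remains to remove the part of the prior outside $\mathcal L_r(t)$. When $\|\Theta\|>t$, the loss is at most $4r\|\Theta\|^4/t^2$. Since $\mathbb E\|\Theta\|^4\le C\lambda^4$,

$$\sup_{\Theta\in\mathcal L_r(t)}\mathbb E\|\widehat\Theta-\Theta\|_F^2
\ge c_1\lambda^2r-Cr\lambda^4/t^2\ge c_1\lambda^2r/2$$

for small $c_0$. ∎

## C Nuclear-norm Balls

*Proof of Theorem 3.* Here constants may depend on $R$. The ball contains $\mathcal L_r(\eta/r)$, and $\eta^2/r\le r/\ell$. Theorem 2 gives the lower bound.

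For the upper bound, let $r$ be the smallest integer in $[1,d]$ with $\eta^2/r\le\psi_r$. If there is none, apply Theorem 1 with rank $d$. If $r=1$, output zero. Otherwise,

$$\psi_r\le4\psi_{r-1}=4\min\{\eta^2/(r-1),\psi_{r-1}\},$$

so it suffices to achieve error $C\psi_r$. The zero estimate does so if $N<2R+1$. In the remaining case, run Algorithm 2 with this $r$ and a sufficiently large constant $\omega=\omega(R)$.

Split $\Theta=\Theta_r+\Theta'$ into its truncated SVD and its tail. With $\sigma=\eta/r$,

$$\|\Theta'\|\le\sigma,\qquad\|\Theta'\|_*\le r\sigma,\qquad\|\Theta'\|_F^2\le r\sigma^2\le\psi_r.$$

Apply (7) to $\Theta_r$, treating $h\Theta'$ as additional noise. This adds only $Cr\sigma^2$ to the error. It remains to prove the bound of Lemma 2 for $\Theta_r$ when $20p\le d$.

The tail is orthogonal to $\Theta_r$ on both sides, so (5) remains valid. The only change is that now

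$$T\le\|\Xi_j\|+C\|\Theta'K_{j-1}\|.$$

We show that the second term is also of order $\tau$.

Below, $X\lesssim x$ means that the $L^a$ norm of $X$ is at most $Cx$, for a sufficiently large $a$ depending only on $R$. Each application of Hölder's inequality lowers $a$ by a constant factor, and the number of applications depends only on $R$. Facts (F1) and (F3) supply the initial moments once $\omega(R)$ is large enough.

Let $\Sigma'$ contain the tail singular values in decreasing order. Let $O_j$ contain the corresponding singular vectors on the same side as $K_j$. For integers $q\ge1$, put

$$x_{j,q}=\|(\Sigma')^qO_j^\top K_j\|.$$

Orthonormalizing $H_j$ gives

$$x_{j,q}\le\frac{Cx_{j-1,q+1}+\|(\Sigma')^qO_j^\top\Xi_j\|}{\sigma_{\min}(H_j)}.$$

Split the tail singular values into consecutive blocks of $p$. The largest value in each block after the first is at most the average of the preceding block. The $q$th powers of the block maxima therefore sum to at most

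$$\sigma^q+\sigma^{q-1}\|\Theta'\|_*/p\le2\sigma^q.$$

Applying (F1) to each block gives $\|(\Sigma')^qO_j^\top\Xi_j\|\lesssim\sigma^qs\sqrt p$. Fact (F3) gives $1/\sigma_{\min}(H_j)\lesssim1/\tau$. The same estimates give $x_{0,q}\lesssim\sigma^q\sqrt{p/d}$. By induction,

$$x_{j,q}\lesssim\sigma^q\sqrt{p/d}\,(1+\sigma/\tau)^j.$$

By (4), $\sigma^2\le\psi_r/r\le C\tau^2\rho^{1/R}$ and $p/d\le C/\rho$. Hence, for $j\le R-1$,

$$x_{j,1}\lesssim\tau\sqrt{p/d}\,(1+\sigma/\tau)^R\le C\tau.$$

It follows that $\zeta_j\lesssim\tau^2$ in every round. Unrolling (5) and applying Hölder's inequality recovers (6), with constants depending on $R$. The rest of Lemma 2 and the final rescaling are unchanged. ∎
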